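# Costs Depending on the Random Constraints: the Exact Smoothness of the Expected Optimum in Two-Stage Stochastic Concave Programming

Claude

*Autonomous unpublished manuscript*

When the same random factors drive the costs and the constraints of a second-stage problem, these data need not have a joint density. The usual proof that the expected optimum is differentiable is then unavailable. We study this situation for a linear objective in $n\ge2$ variables, maximized over a non-empty compact set whose constraints are jointly concave in the variables and a parameter. We first estimate the second differences of the deterministic optimum along a curve of costs.

We then take the parameter to be $u+B\xi$, where $\xi$ has a bounded density with compact support and $B$ has full row rank. The cost vector is a non-vanishing function of $\xi$ of Hölder class $\alpha\in(0,2]$. We find the best Hölder exponent of the gradient of the expected optimum that is valid for all such problems. For $1\le\alpha\le2$ it is the reciprocal of $1+(2-\alpha)+\dots+(2-\alpha)^{n-1}$, so it equals $1/n$ for Lipschitz costs. Differentiability can fail exactly when $n\ge4$ and $\alpha<(n-2)/(n-1)$.

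## I. Introduction

Kaňková [5, Theorem 7] treats concave two-stage problems in which one random vector $h_1$ enters the objective and another, $h_2$, enters the constraints. She proves that the expected optimum is differentiable when the pair $(h_1,h_2)$ is absolutely continuous. This excludes, for instance, prices that are functions of the random supplies. We ask how much smoothness remains when only the constraint data have a density and the costs depend on the same random factors.

We answer this for objectives linear in the second-stage variables, with costs that do not depend on the first-stage decision. The answer is governed by the number $n$ of variables and the Hölder class $\alpha$ of the costs, through

$$(1)\qquad \theta=\theta(n,\alpha)=\begin{cases}\dfrac1{1+(2-\alpha)+\dots+(2-\alpha)^{n-1}}, & 1\le\alpha\le2,\\[3mm] \max\left\{\dfrac{(n-1)\alpha-(n-2)}{n},\ \dfrac{3-n}{n+1}\right\}, & 0<\alpha\le1.\end{cases}$$

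Under the assumptions (i)–(iv) below, the expected optimum is continuously differentiable if $\theta\ge0$, and its gradient is locally Hölder of order $\theta$ if $\theta>0$ (Theorem 2). For $\alpha<2$ no larger order holds in general, and for $\theta<0$ the derivative need not exist (Theorem 3).

The effect is absent from the classical cases. For polyhedral constraints the kinks of the optimum lie in finitely many hyperplanes that do not depend on the costs; see [4] for the linear theory and [11] for Lipschitz gradients. For sufficiently smooth constraints, Sard's theorem gives unique multipliers at almost every right-hand side, whatever the smooth objective [10]. Genericity theorems for nonsmooth convex problems, such as [2], discard a null set of objectives, and here such a set may carry the whole distribution. Integral bounds for the gradient oscillation of a convex function are known (see [3] and its references), but they concern one function, while ours changes with the point.

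The closest geometric results are those of Pavlica and Zajíček [7, 8] on the Morse–Sard theorem for differences of convex functions and on segments in convex surfaces. The qualitative difference between $n\le3$ and $n\ge4$ in (1) reflects the validity of that theorem in the plane and its failure in three dimensions, and we do not claim it as new. The exponents (1) and the threshold $(n-2)/(n-1)$ are new to our knowledge. The main tool is the counting estimate of Lemma 2.

## II. Deterministic Models

### 1. FORMULATION OF THE PROBLEM

Let $E_n$ be the $n$-dimensional Euclidean space, $n\ge2$, and put $k=n-1$. We assume:

(i) $X\subset E_n$ is compact and convex, $Y\subset E_m$ is open and convex, and $F_1,\dots,F_l$ are continuous concave functions on $X\times Y$;

(ii) $K(y)=\{x\in X: F_i(x,y)\ge0,\ i=1,\dots,l\}\ne\emptyset$ for every $y\in Y$.

The optimum
$$\varphi(q,y)=\max\{\langle q,x\rangle:x\in K(y)\}$$
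is continuous, and concave in $y$. For bounded $q$ it is uniformly bounded, hence uniformly Lipschitz in $y$ on compact subsets of $Y$ [9, Theorem 10.6].

**Definition 1.** For $0<\alpha\le1$, a map is of class $H^\alpha$ if it is locally Hölder of order $\alpha$. For $1<\alpha\le2$, it is of class $H^\alpha$ if its derivative is of class $H^{\alpha-1}$. For a curve $c$ on a compact interval, $\|c\|_\alpha$ is the largest of $\sup|c|$, the relevant Hölder constant and, if $\alpha>1$, $\sup|\dot c|$.

In this part the parameter moves along a line. Let $I=[0,\ell]$ and $0<\ell,r_0\le1$, and suppose that $y_0+\tau v\in Y$ for $-r_0\le\tau\le\ell+r_0$. For a curve $c:I\to E_k$ of class $H^\alpha$ put
$$\psi_t(\tau)=\varphi\big((c(t),1),\,y_0+\tau v\big).$$
For $t\in I$ and $0<r\le r_0$ define
$$\omega_r(t)=\frac{2\psi_t(t)-\psi_t(t+r)-\psi_t(t-r)}{r},\qquad p_r(t)=\frac{\psi_t(t-r)-\psi_t(t+r)}{2r}.$$
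Their limits as $r\downarrow0$ exist by concavity and are denoted by $\omega_0(t)$, $p_0(t)$. Let $(x(t),x_n(t))\in E_k\times E_1$ be any solution of the problem defining $\psi_t(t)$.

Let $M\ge1$ bound $\|c\|_\alpha$, the norms of the points of $X$, and the Lipschitz constants of all $\psi_t$. Then $0\le\omega_r\le2M$ and $|p_r|\le M$. In this part $C$ denotes constants depending only on the dimension, $\alpha$ and $M$.

### 2. SOME AUXILIARY ASSERTIONS

The first lemma is the usual monotonicity of solutions and multipliers, with a remainder.

**Lemma 1.** If $0\le r\le r_0$, $t,t'\in I$ and $|t-t'|\ge r$, then
$$(2)\qquad \langle c(t)-c(t'),x(t)-x(t')\rangle+(p_r(t)-p_r(t'))(t-t')\ \ge\ \tfrac12\big(\omega_r(t)+\omega_r(t')\big)|t-t'|.$$

**Proof.** By concavity,
$$\psi_t(t')\le\psi_t(t)-p_r(t)(t'-t)-\tfrac12\omega_r(t)|t'-t|.$$
Also $\psi_t(t')\ge\langle c(t),x(t')\rangle+x_n(t')$, with equality if $t'=t$. Combine these, interchange $t$ and $t'$, and add. □

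We shall count the points at which the right side of (2) can be large. The induction on the dimension requires an approximate form of (2).

Let $1<\alpha<2$ and $\delta\ge0$. For points $W_i=(t_i,c_i,x_i,p_i)\in I\times E_k\times E_k\times E_1$ write
$$[W_i,W_j]=\langle c_i-c_j,x_i-x_j\rangle+(p_i-p_j)(t_i-t_j),$$
$$d_\delta(W_i,W_j)=(\delta+|t_i-t_j|)^{\alpha-1}|x_i-x_j|+\big|p_i-p_j+\langle\dot c(t_i),x_i-x_j\rangle\big|.$$
For $0<\kappa\le1$ consider the conditions

(a) $|x_i|\le M$, $|p_i|\le M$ and $|c_i-c(t_i)|\le M\delta^\alpha$ for all $i$;

(b) $[W_i,W_j]\ge\kappa(|t_i-t_j|-M\delta)$ for all $i,j$;

(c) $d_\delta(W_i,W_j)\ge\kappa/M$ for all $i\ne j$.

If (a) holds and $|t_i-t_j|\ge\delta$, Taylor's formula gives
$$(3)\qquad\Big|[W_i,W_j]-(t_i-t_j)\big(p_i-p_j+\langle\dot c(t_i),x_i-x_j\rangle\big)\Big|\le3M|t_i-t_j|^\alpha|x_i-x_j|.$$
Hence (a) and (b) imply
$$(4)\qquad d_\delta(W_i,W_j)\ge\frac{\kappa}{6M}\quad\text{whenever }|t_i-t_j|>2M\delta .$$

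**Lemma 2.** Let $1<\alpha<2$. Put $e_{-1}=0$ and $e_j=1+(2-\alpha)e_{j-1}$ for $j\ge0$. Let $k\ge0$ be any integer, let $c:I\to E_k$ satisfy $\|c\|_\alpha\le M$, and let $0<\kappa\le1$, $0\le\delta\le\kappa^{e_{k-1}}$. If $W_1,\dots,W_N$ satisfy (a), (b), (c), then $N\le C\kappa^{-e_k}$.

**Proof.** We use induction on $k$, for all $M$ at once. For $k=0$, condition (c) says that the numbers $p_i\in[-M,M]$ are $\kappa/M$ apart, so $N\le C/\kappa$.

Let $k\ge1$. The three conditions remain true when $\delta$ increases, so we may take $\delta=\kappa^{e_{k-1}}$. Since $(\alpha-1)e_{k-1}=1-(2-\alpha)^k\le1$, we have $\kappa\le\delta^{\alpha-1}$. Put $\varrho=\kappa\delta^{1-\alpha}$.

We shall find a partner for all but a controlled number of points. Each point can be moved a distance of order $\varrho$ towards its partner, and a coordinate hyperplane meets many of the resulting segments.

*Step 1: partners.* Put $\bar t_i=\delta\lfloor t_i/\delta\rfloor$ and $\pi_i=p_i+\langle\dot c(\bar t_i),x_i\rangle$. Suppose that $\bar t_i-\bar t_j\ge2\delta$. Then $\delta\le t_i-t_j\le\frac32(\bar t_i-\bar t_j)$, and (b), (3) give
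$$p_i-p_j+\langle\dot c(t_i),x_i-x_j\rangle\ge-M\kappa-6M^2(t_i-t_j)^{\alpha-1}.$$
Using $\kappa\le\delta^{\alpha-1}$ and the Hölder continuity of $\dot c$, we obtain, with $C_1=C_1(M)$,
$$\pi_i-\pi_j\ge-C_1(\bar t_i-\bar t_j)^{\alpha-1}\ge-C_1\delta^{\alpha-2}(\bar t_i-\bar t_j).$$
Thus the numbers $\eta_i=\pi_i+(C_1+1)\delta^{\alpha-2}\bar t_i$ satisfy
$$|\eta_i|\le C\delta^{\alpha-2},\qquad \eta_i-\eta_j\ge2\kappa\quad\text{if }\bar t_i-\bar t_j\ge2\delta.$$

Divide the real line into intervals of length $\kappa/(2M)$. Put $i$ and $j$ in the same *cell* if $\bar t_i=\bar t_j$ and $\eta_i,\eta_j$ lie in the same interval. Each interval occurs with at most two values of $\bar t_i$, so there are at most $C\delta^{\alpha-2}/\kappa$ cells. If $N'$ indices are not alone in their cells, then
$$(5)\qquad N\le N'+C\delta^{\alpha-2}/\kappa .$$

For each of these $N'$ indices $i$ choose $i'\ne i$ in the same cell. Then $|\pi_i-\pi_{i'}|\le\kappa/(2M)$, and (c) gives $(2+M)\delta^{\alpha-1}|x_i-x_{i'}|\ge\kappa/(2M)$. Therefore $|x_i-x_{i'}|\ge\varrho/(6M^2)$.

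*Step 2: segments.* For $0<\varepsilon\le1/(6M^2)$ consider the $N'$ segments
$$W_i(\lambda)=(1-\lambda)W_i+\lambda W_{i'},\qquad0\le\lambda\le\frac{\varepsilon\varrho}{|x_i-x_{i'}|}.$$
Here $\lambda\le6M^2\varepsilon\le1$. We claim that, for a suitable $\varepsilon=\varepsilon(M)$, every choice of at most one point from each segment satisfies (a), (b), (c) with a constant $M'=M'(M)$ in place of $M$.

Condition (a) holds with $2M$, because linear interpolation of $c$ over a length at most $\delta$ has error at most $M\delta^\alpha$.

The bracket is a quadratic form in the difference of its arguments. Hence, for every $W$,
$$(6)\qquad[W_i(\lambda),W]=(1-\lambda)[W_i,W]+\lambda[W_{i'},W]-\lambda(1-\lambda)[W_i,W_{i'}].$$
Since $|c_i-c_{i'}-\dot c(\bar t_i)(t_i-t_{i'})|\le3M\delta^\alpha$, we have
$$\lambda\,\big|[W_i,W_{i'}]\big|\le\delta|\pi_i-\pi_{i'}|+3M\delta^\alpha\varepsilon\varrho\le2\kappa\delta .$$
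Apply (6) in both arguments, then use (b) and the convexity of the absolute value. This yields
$$[W_i(\lambda),W_j(\mu)]\ge\kappa\big(|t_i(\lambda)-t_j(\mu)|-(M+4)\delta\big).$$
So (a) and (b) hold with $M_1=5M$, independently of $\varepsilon$.

It remains to check (c). If $|t_i(\lambda)-t_j(\mu)|>2M_1\delta$, it follows from (4) with $M_1$. Otherwise all the times involved lie within $C\delta$ of $\bar t_i$. Then $d_\delta(W_i,W_j)$ and $d_\delta(W_i(\lambda),W_j(\mu))$ are comparable to the values of the single norm
$$\|(x,p)\|=\delta^{\alpha-1}|x|+|p+\langle\dot c(\bar t_i),x\rangle|$$
on the corresponding differences, with constants depending only on $M$.

In this norm the $i$-th point has moved by at most $\varepsilon\kappa+\lambda|\pi_i-\pi_{i'}|\le(1+3M)\varepsilon\kappa$. The $j$-th point has moved by at most $C\varepsilon\kappa$, since the norm formed with $\bar t_j$ is comparable. By (c) the original difference has norm at least $\kappa/C$. For small $\varepsilon(M)$ at least half of it remains, and the claim follows.

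*Step 3: a section.* The $x$-projection of each segment has length $\varepsilon\varrho$. So one of its $k$ coordinates sweeps a subinterval of $[-M,M]$ of length at least $\varepsilon\varrho/\sqrt k$. By averaging, some hyperplane on which one coordinate of $x$ is constant meets at least $N'\varrho/C$ segments.

Choose a point of the hyperplane on each of these segments, and delete that coordinate from the vectors $x_i$, $c_i$ and from the curve $c$. The bracket and $d_\delta$ do not change, and (a) is preserved. As $\delta\le\kappa^{e_{k-2}}$, the induction hypothesis gives $N'\varrho\le C\kappa^{-e_{k-1}}=C/\delta$. Thus $N'\le C\delta^{\alpha-2}/\kappa$, and (5) gives
$$N\le C\kappa^{-1-(2-\alpha)e_{k-1}}=C\kappa^{-e_k}.\qquad\square$$

The next lemma is a known argument from the limiting case of Sard's theorem (cf. [1]).

**Lemma 3.** Let $k\ge2$, let $S\subset E_k$ be bounded, and let $g:S\to E_1$ satisfy $|g(a)-g(b)|\le A|a-b|^k$ for a constant $A$. Then $g(S)$ has measure zero.

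**Proof.** Extending $g$ by continuity, we may suppose that $S$ is compact. Fix an integer $L$ and consider the cubes of a grid of side $h$ that meet $S$. On each of them the oscillation of $g$ is $O(h^k)$.

Call such a cube *full* if all of its $L^k$ equal subcubes meet $S$. A chain of adjacent subcubes shows that on a full cube the oscillation is $O(L^{1-k}h^k)$. The other cubes have total volume at most $L^k$ times the measure of $\{a:0<\operatorname{dist}(a,S)\le h\sqrt k\}$, which tends to zero with $h$. Hence the measure of $g(S)$ is $O(L^{1-k})$, and $L$ is arbitrary. □

### 3. THE MAIN ESTIMATE

**Theorem 1.** Let the assumptions of Section II.1 hold, and let $\theta$ be given by (1).

1. If $\theta>0$, then $\int_I\omega_r(t)\,dt\le Cr^\theta$ for $0<r\le r_0$.
2. If $\theta=0$, then $\omega_0(t)=0$ for almost every $t\in I$.

**Proof.** Let first $\alpha=2$, and put $\pi(t)=p_r(t)+\langle\dot c(t),x(t)\rangle$. If $t,t+r\in I$, then (2) gives
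$$\pi(t+r)-\pi(t)\ge\tfrac12\omega_r(t)-Cr.$$
Since $\pi$ and $\omega_r$ are bounded, the sum of $\omega_r$ over $I\cap(t_0+r\mathbb Z)$ is at most $C$. Integration over $t_0\in[0,r)$ proves assertion 1 in this case.

Now let $\alpha<2$ and $\theta>0$. It suffices to find $b>1$ such that
$$(7)\qquad\operatorname{meas}\{t\in I:\omega_r(t)\ge\kappa\}\le C(r^\theta/\kappa)^b\qquad(0<\kappa\le1).$$
Indeed, (7) extends to all $\kappa>0$ because $\omega_r\le2M$. We then integrate it over $\kappa\ge r^\theta$ and use the bound $1$ for smaller $\kappa$.

Take a maximal family $t_1,\dots,t_N$ in the set in (7) with mutual distances at least $r$. The measure of the set is at most $2rN$.

If $1<\alpha<2$, the points $(t_i,c(t_i),x(t_i),p_r(t_i))$ satisfy (a) and (b) with $\delta=0$, by Lemma 1. By (4) they satisfy (c) with $6M$. Since $e_k=1/\theta$, Lemma 2 gives (7) with $b=1/\theta>1$.

If $\alpha\le1$, divide the $t_i$ into at most $C/\kappa$ classes, in each of which $p_r$ varies by at most $\kappa/2$. For $t\ne t'$ in one class, (2) gives
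$$\langle c(t)-c(t'),x(t)-x(t')\rangle\ge\tfrac12\kappa|t-t'|.$$
With Minty's variable $\zeta(t)=c(t)+x(t)$ (cf. [6]), we deduce
$$(8)\qquad|x(t)-x(t')|\ge\frac{\kappa}{2M}|t-t'|^{1-\alpha},\qquad|\zeta(t)-\zeta(t')|^2\ge2\kappa|t-t'|.$$
Both $x$ and $\zeta$ are bounded in $E_k$. Comparing volumes, we get
$$rN\le C\min\big\{r^{1-k(1-\alpha)}\kappa^{-n},\ r^{1-k/2}\kappa^{-(n+1)/2}\big\}.$$
This is (7) with $b=n$ or $b=(n+1)/2$, according to which term attains the maximum in (1).

Finally let $\theta=0$. Then $\alpha<1$, $k\ge2$, and either $\alpha=1-1/k$ or $k=2$. The set $\{\omega_0>0\}$ is a countable union of sets $T$ on each of which, for some $\kappa>0$, we have $\omega_0\ge\kappa$ and $p_0$ varies by at most $\kappa/2$. By Lemma 1 with $r=0$, (8) holds for all distinct $t,t'\in T$. So on $T$ the number $t$ is a function of $x(t)$ in the first case, and of $\zeta(t)$ in the second, and this function satisfies the hypothesis of Lemma 3. Hence $T$ has measure zero. □

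## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

In addition to (i) and (ii) we assume:

(iii) $\xi$ is a random vector in $E_s$ with a bounded density vanishing outside a compact set $Z$; $B$ is an $(m\times s)$ matrix of rank $m$; $U\subset E_m$ is open and convex, and $U+BZ\subset Y$;

(iv) $q:E_s\to E_n$ is of class $H^\alpha$, $0<\alpha\le2$, and $q(z)\ne0$ for $z\in Z$.

The expected optimum is the concave function
$$\Phi(u)=\mathbf E\,\varphi\big(q(\xi),\,u+B\xi\big),\qquad u\in U.$$
In the notation of [5], $h_1=q(\xi)$ and $h_2=u+B\xi$, and the objective is bilinear in $(x,h_1)$. The vector $h_2$ has a density. The pair $(h_1,h_2)$ need not have one, and it never does when $s=m$.

### 2. DIFFERENTIABILITY OF THE FUNCTION $\Phi$

**Theorem 2.** Let (i)–(iv) hold, and let $\theta$ be given by (1). If $\theta\ge0$, then $\Phi$ is continuously differentiable on $U$. If $\theta>0$, then $\nabla\Phi$ is locally Hölder of order $\theta$, with constants that do not depend on the constraint functions or on their number.

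**Proof.** Fix a closed ball $U_0\subset U$ and a coordinate vector $v\in E_m$. Choose $w$ with $Bw=v$. Cover $Z$ by finitely many cylinders $\{z_0+tw:z_0\in D,\ t\in I\}$, where $D$ is a closed disc orthogonal to $w$ (a point if $s=1$). Take the cylinders and $r_0$ so small that:

- on each cylinder one coordinate of $q$ stays away from zero;
- the points $u+Bz+\tau v$, with $u\in U_0$, $z$ in a cylinder and $|\tau|\le r_0$, lie in a compact subset of $Y$.

After permuting the coordinates of $x$ and possibly changing a sign, we have on a given cylinder
$$q(z_0+tw)=\lambda(t)\,(c(t),1),$$
where $\lambda$ is positive and bounded. We are in the situation of Section II.1 with $y_0=u+Bz_0$. One constant $M$ serves for all $u\in U_0$, all $z_0\in D$ and all constraints satisfying (i), (ii).

The function $\varphi$ is positively homogeneous in $q$, the density is bounded, and $\omega_r\ge0$. Fubini's theorem therefore gives
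$$(9)\qquad0\le\frac{2\Phi(u)-\Phi(u+rv)-\Phi(u-rv)}r\le C\sum_D\int_D\int_I\omega_r(t)\,dt\,dz_0,$$
where $C$ may now depend on $X$, $Y$, $U_0$ and the data in (iii), (iv).

If $\theta=0$, the right side tends to zero with $r$, by Theorem 1 and dominated convergence. Thus $\Phi$ has all partial derivatives everywhere. Being concave, it is continuously differentiable [9, Theorems 25.2 and 25.5].

If $\theta>0$, the right side of (9) is at most $Cr^\theta$. Let $g$ be a supergradient of $\Phi$ at $u$, and put $G(h)=\Phi(u)+\langle g,h\rangle-\Phi(u+h)$. This function is convex and non-negative, and $G(\pm rv)\le Cr^{1+\theta}$ for every coordinate vector $v$. By convexity, $G(h)\le C|h|^{1+\theta}$ for small $h$. So $\Phi$ is differentiable on $U$, and
$$|\nabla\Phi(u+h)-\nabla\Phi(u)|=|\nabla G(h)|\le\frac1{|h|}\max_{|h'|\le2|h|}G(h')\le C|h|^\theta.\qquad\square$$

**Remark 1.** Theorem 2 also covers objectives $\sum_{j=1}^nq_j(\xi)f_j(x)$ with $q_j\ge0$ and $f_j$ continuous and concave, where $x$ has any finite dimension. Take a cube $X'\subset E_n$ containing $f(X)$, and put
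$$K'(y)=\{x'\in X':x'\le f(x)\text{ for some }x\in K(y)\}.$$
This set is described by the jointly concave constraint $-\operatorname{dist}(x',K'(y))\ge0$, and maximizing $\langle q,x'\rangle$ over it gives the same optimum. The exponent thus depends only on $\alpha$ and the number of terms.

### 3. EXAMPLES SHOWING THAT THE EXPONENT IS EXACT

From now on $m=s=l=1$, $B=1$, $U=(-1,1)$, $Y=(-1,2)$, and $\xi$ is uniformly distributed on $[0,1]$. Put
$$\Delta(r)=2\Phi(0)-\Phi(r)-\Phi(-r).$$

**Theorem 3.** Let $n\ge2$ and $0<\alpha<2$.

1. For every $\theta'>\max\{\theta,0\}$ there is a problem satisfying (i)–(iv) with $\limsup_{r\downarrow0}r^{-1-\theta'}\Delta(r)=\infty$. Its function $\Phi$ does not have a derivative that is Hölder of order $\theta'$ near $0$.
2. If $\theta<0$, that is, if $n\ge4$ and $\alpha<(n-2)/(n-1)$, there is a problem satisfying (i)–(iv) for which $\Phi$ is not differentiable at $0$.

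In both cases the constraint is strictly feasible for every $y\in Y$.

The proof consists of the two examples below. In both, $q=(c,1)$. We use the following formula, valid for concave $f$:
$$(10)\qquad2f(z)-f(z+r)-f(z-r)=\int(r-|z-t|)^+\,d(-f')(t).$$

**Example 1** ($1\le\alpha<2$). We build one polyhedral problem for each large integer $\nu$, with each cost coordinate oscillating on its own scale. We then add these problems.

*The scales.* Put $\kappa=2^{-\nu^2}$, $\delta_{-1}=2^{-\nu}$ and $\delta_a=\kappa^{e_a}$ for $a=0,\dots,k$, where $e_a=\sum_{j=0}^a(2-\alpha)^j$. Then
$$(11)\qquad\delta_0=\kappa,\qquad\delta_{a-1}^{\alpha-1}\delta_a=\kappa\delta_{a-1}\quad(1\le a\le k).$$
We use only those $\nu$ that are so large that $\delta_a\le\delta_{a-1}/4$ for $0\le a\le k$. Consider the *nodes*
$$t=2^{-\nu}+\sum_{a=0}^ki_a\delta_a,\qquad i_a\in\mathbb Z,\quad0\le i_a\le\frac{\delta_{a-1}}{8\delta_a}.$$
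Let $t^{(a)}$ be this sum stopped at the index $a$, and let $J_t=[t,t+\delta_k/8]$. For $z\in J_t$ we have $0\le z-t^{(a)}\le\delta_a/4$ for $-1\le a\le k$. Sums $t^{(a)}$ with different digits are at least $\delta_a$ apart. Hence the intervals $J_t$ are disjoint, and their total length is at least $8^{-n-1}2^{-\nu}$.

*The costs.* Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(\tau)=\tau$ on $[0,\frac14]$. For $1\le a\le k$ put
$$c_a(z)=\sum_\nu\ \sum_{t^{(a-1)}}\delta_{a-1}^\alpha\,\chi\Big(\frac{z-t^{(a-1)}}{\delta_{a-1}}\Big).$$
The terms belonging to $\nu$ are supported in $(\frac78\,2^{-\nu},\frac{11}8\,2^{-\nu})$. All terms have disjoint supports and uniformly bounded norms $\|\cdot\|_\alpha$, so $c$ is of class $H^\alpha$. By (11), for $z\in J_t$,
$$c_a(z)=\kappa\delta_{a-1}(i_a+\tau_a)\quad\text{with some }\tau_a\in[0,\tfrac14].$$

*The constraints.* To each node assign the point $\mathbf x(t)\in E_n$ with coordinates
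$$x_a=\frac{i_a\delta_a}{\delta_{a-1}}\quad(1\le a\le k),\qquad x_n=-t^2-\frac\kappa2\sum_{a=1}^k\delta_ai_a^2 .$$
Define $\mathbf x(-1)$ and $\mathbf x(2)$ by the same formulas with all $i_a=0$. By (11) these points are bounded uniformly in $\nu$. Let $K_\nu(y)$ be the section at height $y$ of the convex hull of all the pairs $(\mathbf x(t),t)$. It is non-empty for $y\in Y$. Let $\varphi_\nu$ be the corresponding optimum.

Let $t$ be a node and $z\in J_t$. Let $t'$ be a node or one of $-1,2$, and put $d_a=i_a'-i_a$. Then
$$\langle q(z),\mathbf x(t')-\mathbf x(t)\rangle=-2t(t'-t)-(t'-t)^2-\kappa\sum_{a=1}^k\delta_a\big(\tfrac12d_a^2-\tau_ad_a\big).$$
As $d_a$ is an integer, $\frac12d_a^2-\tau_ad_a\ge\frac14|d_a|$. If $t'$ is a node with $d_0=0$, then $\sum_{a\ge1}\delta_a|d_a|\ge|t'-t|$. In all other cases $|t'-t|\ge\frac34\kappa$. So the right side is always at most $-2t(t'-t)-\frac\kappa4|t'-t|$.

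This bound is concave in $t'$, so it passes to the convex hull:
$$\varphi_\nu(q(z),y)\le\langle q(z),\mathbf x(t)\rangle-2t(y-t)-\tfrac\kappa4|y-t|,$$
with equality at $y=t$. The derivative of $\varphi_\nu(q(z),\cdot)$ therefore drops by at least $\kappa/2$ at $t$. Put $r_\nu=\delta_k$, so that $\kappa=r_\nu^\theta$. By (10), the second difference of this function at $z$ with step $r_\nu$ is at least $r_\nu^{1+\theta}/4$.

*The sum.* The mapping $K^*(y)=\sum_\nu2^{-\nu}K_\nu(y)$ is bounded and has a convex graph. Let $X$ be a large ball and $F_1(x,y)=1-\operatorname{dist}(x,K^*(y))$. Then (i), (ii) and strict feasibility hold, and
$$\varphi(q,y)=|q|+\sum_\nu2^{-\nu}\varphi_\nu(q,y).$$
Every term is concave in $y$, so
$$\Delta(r_\nu)\ge8^{-n-1}4^{-\nu-1}r_\nu^{1+\theta}.$$
Since $r_\nu\le2^{-\nu^2}$, assertion 1 follows, for all $\theta'>\theta$ at once. □

**Example 2** ($0<\alpha<1$). Here we use a Cantor construction of the kind that goes back to Whitney [12].

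*The parameters.* Take an integer $Q\ge2$ and a positive integer $P$ that is either even or equal to $1$. Put $R=PQ^k$ and $\vartheta=\log P/\log R$. The possible values of $\vartheta$ are dense in $[0,1]$. For assertion 1 choose $\max\{\theta,0\}<\vartheta<\theta'$. For assertion 2 choose $P=1$, so that $\vartheta=0$.

In both cases $\vartheta>\theta$, which by (1) is equivalent to
$$\max\Big\{\alpha,\frac{1-\vartheta}k\Big\}+\frac{1-\vartheta}k<1+\vartheta .$$
As $Q=R^{(1-\vartheta)/k}$ and $PR=R^{1+\vartheta}$, there are positive numbers $\varrho,\tau$ with
$$(12)\qquad\varrho<\min\{R^{-\alpha},Q^{-1}\},\qquad\tau<Q^{-1},\qquad\varrho\tau\ge(PR)^{-1}.$$

*The costs.* Start with $[0,1]$ as generation $0$. In each interval of generation $j-1$ place $R$ equally spaced closed intervals of length $R^{-j}(j+2)/(2j+2)$, the outer two touching its ends. The new gaps have length at least $R^{-j}/(4j^2)$. The limiting Cantor set $T$ has measure $\frac12$.

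Label the $R$ subintervals by the vectors of $\{0,\dots,Q-1\}^k$, using each label $P$ times and the same pattern in every interval. For even $P$ make the pattern symmetric about the midpoint. Each $z\in T$ then has a sequence of labels $\sigma(z)$. For any sequence of labels $\sigma$ put
$$c_\sigma=\sum_{j\ge1}\varrho^j\sigma_j,\qquad x_\sigma=\sum_{j\ge1}\tau^j\sigma_j .$$
If $z,z'\in T$ are first separated in generation $j$, then $|z-z'|\ge R^{-j}/(4j^2)$ and $|c_{\sigma(z)}-c_{\sigma(z')}|=O(\varrho^j)$. By (12), the map $c(z)=c_{\sigma(z)}$ is Hölder of order $\alpha$ on $T$. Extend it to such a map on $E_1$.

*The prescribed optima.* Let $\mu_\sigma$ be the probability measure that gives mass $P^{-j}$ to each interval of generation $j$ with successive labels $\sigma_1,\dots,\sigma_j$. Put
$$g_\sigma(y)=-\int|y-t|\,d\mu_\sigma(t).$$

Suppose that $\sigma$ and $\sigma'$ first differ at the index $j$. Both measures give mass $P^{1-j}$ to the same intervals of generation $j-1$. For even $P$ both are symmetric on each of these, so only an interval containing $y$ contributes to $g_\sigma(y)-g_{\sigma'}(y)$. For $P=1$ there is only one interval. In either case
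$$(13)\qquad\sup_y|g_\sigma(y)-g_{\sigma'}(y)|\le(PR)^{1-j}.$$

*The constraint.* Since $\varrho,\tau<1/Q$, the map $\sum\varrho^jd_j\mapsto\sum\tau^jd_j$, with digits $d_j\in\{0,\dots,Q-1\}$, is well defined and increasing. Extend it affinely over the gaps of its domain to a function $a$, and put
$$A(c)=\sum_{b=1}^k\int_0^{c_b}a(t)\,dt.$$
Between two arguments whose digits first differ at $j$ lies a gap of length $\varrho^j(1-Q\varrho)/(1-\varrho)$. Over it $a$ increases by $\tau^j(1-Q\tau)/(1-\tau)$. With (12) and (13), this gives constants $\varepsilon_0,\varepsilon>0$ such that, for $\sigma,\sigma'$ first differing at $j$,
$$(14)\qquad A(c_{\sigma'})-A(c_\sigma)-\langle x_\sigma,c_{\sigma'}-c_\sigma\rangle\ge\varepsilon_0(\varrho\tau)^j\ge\varepsilon\sup|g_\sigma-g_{\sigma'}|.$$

For $(x,x_n)\in E_k\times E_1$ define the finite concave function
$$F_1(x,x_n,y)=\inf_\sigma\big[A(c_\sigma)+\varepsilon g_\sigma(y)-\langle c_\sigma,x\rangle\big]-x_n .$$
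By (14), at $x=x_\sigma$ the infimum is attained by $\sigma$. So, if $X$ is a large ball, (i), (ii) and strict feasibility hold, and
$$\varphi\big((c_\sigma,1),y\big)=A(c_\sigma)+\varepsilon g_\sigma(y)\qquad(y\in Y).$$

Let $r=2R^{-j}<1$ and $z\in T$. The interval of generation $j$ containing $z$ has length at most $r/2$ and $\mu_{\sigma(z)}$-mass $P^{-j}$. Apply (10), with $-g_\sigma''=2\mu_\sigma$, and integrate over $T$. The points outside $T$ contribute a non-negative amount, so
$$\Delta(r)\ge\tfrac12\varepsilon rP^{-j}=\tfrac12\varepsilon\,r\,(r/2)^{\vartheta}.$$
For $\vartheta<\theta'$ this proves assertion 1. For $\vartheta=0$ it shows that the one-sided derivatives of $\Phi$ at $0$ differ, which is assertion 2. The proof of Theorem 3 is complete. □

## References

[1] S. M. Bates: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. *117* (1993), 279–283.

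[2] D. Drusvyatskiy, A. S. Lewis: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. *139* (2011), 2519–2527.

[3] W. Ford: Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574 (2026).

[4] P. Kall: Stochastic Linear Programming. Springer-Verlag, Berlin 1976.

[5] V. Kaňková: Optimization problem with parameter and its application to the problems of two-stage stochastic nonlinear programming. Kybernetika *16* (1980), 411–425.

[6] G. J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. *29* (1962), 341–346.

[7] D. Pavlica, L. Zajíček: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J. *55* (2006), 1195–1207.

[8] D. Pavlica, L. Zajíček: On the directions of segments and $r$-dimensional balls on a convex surface. J. Convex Anal. *14* (2007), 149–167.

[9] R. T. Rockafellar: Convex Analysis. Princeton University Press, Princeton 1970.

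[10] J. E. Spingarn, R. T. Rockafellar: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. *4* (1979), 425–430.

[11] J. Wang: Distribution sensitivity analysis for stochastic programs with complete recourse. Math. Programming *31* (1985), 286–297.

[12] H. Whitney: A function not constant on a connected set of critical points. Duke Math. J. *1* (1935), 514–517.
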